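# HOW MANY ACTIONS DOES THE COARSE MODEL OF A MULTISCALE MARKOV DECISION PROCESS NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation of a singularly perturbed Markov decision process replaces a fast block with $n$ states and $L$ actions per state by one state with $L^n$ actions. We ask how many of these must be kept, in the worst case, if the aggregate model is to remain unchanged for all values of the $d\le n$ neighboring blocks. For arbitrary blocks the answer is $L^{\lfloor (n+d)/2\rfloor}$, up to a factor $2^{O(n)}$. For blocks that are irreducible and reversible under every policy, its logarithm has order $d\log(2n/d)\log(nL/d)$. If the transition graph becomes a forest when $k$ states are removed, then for fixed $L$ the logarithm has order $s\log^2(2n/s)$, where $s=\min\{n,d+k\}$. For fixed $L$ and $d$, the answer is quasi-polynomial in $n$ whenever the graph excludes a fixed ladder as a minor, and the power of the logarithm in this bound must grow with the ladder.

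**Key words.** Markov decision processes, weak and strong interactions, aggregation, parametric optimization, graph minors

**AMS subject classifications.** 90C40, 90C31, 05C83

## 1. Introduction.

A Markov decision process (MDP) with weak and strong interactions moves quickly inside blocks of states and slowly between them. As the timescales separate, its value converges to that of a coarse model with one state per block [17]. The price is paid in actions, because a coarse action prescribes an action at every state of the block. Ho and Parpas [7] made this price explicit. Their complexity bounds contain the factor $L^n$, which they reduce by sampling coarse actions at random. For an exact solution, their guarantee still requires a constant fraction of all $L^n$ actions.

This leaves open whether the actions are really needed. We study the least number $E$ of coarse actions that can replace the full set in every model containing the block. Let the block have $n$ states, $L\ge2$ actions per state, and slow transitions to $d$ other blocks, where $1\le d\le n$. We obtain four worst-case results.

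1. For arbitrary blocks, $E=2^{O(n)}L^{\lfloor (n+d)/2\rfloor}$ (Theorem 5.1).
2. For blocks that are irreducible and reversible under every policy, $\log E=\Theta(d\log(2n/d)\log(nL/d))$, uniformly in all three parameters (Theorem 5.2).
3. If removing $k$ states turns the graph of fast transitions into a forest, then for fixed $L$, $\log E=\Theta(s\log^2(2n/s))$ with $s=\min\{n,d+k\}$ (Theorem 5.3). Thus a removed state has the same effect as an additional neighbor, and the worst case is subexponential exactly when $d+k=o(n)$.
4. If that graph has no $2\times\ell$ grid as a minor, then $\log E\le C\log^C(2n)$, with $C$ depending on $\ell$, $L$, and $d$. No single power of the logarithm works for all $\ell$ (Theorem 5.4).

The closest earlier notion is the policy cache of Parr [15], who constructed approximate caches for weakly coupled MDPs and noted that their size might be exponential. The number $E$ also counts the linear pieces of a parametric average cost problem, so it bounds the output of Pareto front algorithms such as [10]. For parametric shortest paths, the corresponding number is $n^{\Theta(\log n)}$ with one parameter [3, 6] and quasi-polynomial with a fixed number of parameters [2, 5]. The lower bound was transferred to MDPs in [4]. The upper bounds do not survive random transitions, and exponential examples are known for closely related planar projections [8, 11]. The new part of the first result is therefore the exponent of $L$. We know of no published counterparts of the other three.

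Two ideas are borrowed. Our upper bounds count sign patterns through logarithmically many rounds, as in Mulmuley's work on parallel computation [14]. Our lower bounds compose sawtooth functions [8, 13] and use a doubling recursion in the spirit of [3].

Section 2 defines the problem. Section 3 develops the upper bounds and section 4 the constructions. The main theorems are proved in section 5, and section 6 revisits an example from [7].

## 2. Multiscale Markov decision processes.

Logarithms are to base two. Constants are absolute unless stated otherwise. We use standard facts about finite MDPs from [16].

**2.1. The coarse model.** The fine model has generator $\epsilon^{-1}\hat Q(u)+W(u)$, with $\hat Q$ block diagonal, and discount rate $\rho>0$. Fix a block with states $1,\dots,n$. Action $a$ at state $i$ has fast rates $q_{ij}(a)\geq0$ and cost $g_i(a)\in\mathbb R$. The vector $w_i(a)\in\mathbb R_+^d$ gives its total slow rates into the $d$ neighboring blocks, which we call *exits*. The *fast graph* joins $i$ and $j$ when some action has a positive fast rate from one to the other.

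As in [7], the fast generator has a unique stationary distribution $\varphi_u$ under each policy $u=(u_1,\dots,u_n)$. In particular, the fast graph is connected. We call the block *irreducible* if it is irreducible under every policy. The coarse actions are the policies $u$, with data

$$\bar g(u)=\sum_i\varphi_u(i)g_i(u_i),\qquad \bar w(u)=\sum_i\varphi_u(i)w_i(u_i).$$

If $V_0$ is the coarse value of the block and $V_1,\dots,V_d$ are those of its neighbors, the coarse optimality equation is

$$\rho V_0=H(V_1-V_0,\dots,V_d-V_0),\qquad H(\lambda)=\min_u\{\bar g(u)+\lambda\cdot\bar w(u)\}.$$

**Definition 2.1.** *A set of coarse actions is sufficient if it contains a minimizer for every $\lambda\in\mathbb R^d$. The least size of a sufficient set is denoted by $E$.*

Thus $E$ is the number of affine pieces of $H$. Restricting to a sufficient set never changes the coarse value. Conversely, a set with this property is sufficient, since any $\lambda$ arises by making neighbor $l$ absorbing with cost $H(\lambda)+\rho\lambda_l$.

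**2.2. Strict policies.** For $\eta\in\mathbb R$ and $h\in\mathbb R^n$, define the slacks

$$e_{i,a}=g_i(a)+\lambda\cdot w_i(a)-\eta+\sum_{j\ne i}q_{ij}(a)(h_j-h_i).\tag{2.1}$$

A policy $u$ is *strict* at $\lambda$ if some $(\eta,h)$ gives, at every state $i$,

$$e_{i,u_i}=0,\qquad e_{i,a}>0\quad(a\ne u_i).\tag{2.2}$$

Let $N$ be the number of policies that are strict at some $\lambda$.

**Lemma 2.2.**

(i) *Strictness persists under small changes of $\lambda$ and the data.*

(ii) *In an irreducible block, $u$ is strict at $\lambda$ if and only if it is the unique minimizer in $H(\lambda)$. Hence $N\le E$.*

(iii) *Every block has a perturbation with the same fast graph, with all rates along edges positive, that has at least $E$ strict policies.*

*Proof.* The equalities in (2.2), together with $h_1=0$, form a nonsingular linear system. This gives (i).

Let $(\eta,h)$ solve that system. For every policy $v$,

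$$\bar g(v)+\lambda\cdot\bar w(v)-\eta=\sum_i\varphi_v(i)e_{i,v_i}.$$

So in an irreducible block a strict $u$ is the unique minimizer. The converse follows by taking $v$ to differ from $u$ at one state.

For (iii), choose for each piece of $H$ a point where all minimizers give the affine function of that piece. Make the rates along edges positive. Different policies now have different state-action frequencies, so a generic change of costs removes all ties at the chosen points. If both changes are small, the resulting minimizers are distinct, and they are strict by (ii). □

It therefore suffices to bound $N$ from above for blocks with positive rates along edges. By (i) and (ii), a lower bound on $N$ for any block gives the same lower bound on $E$ for a block with the same fast graph. Exit rates of either sign may be used in constructions, since adding one vector to all $w_i(a)$ only shifts $\eta$.

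## 3. Upper bounds on the number of strict policies.

**3.1. Systems and lists.** We will treat some of the unknowns in (2.1) as parameters. A *system* on a graph, with parameter $z\in\mathbb R^D$, is a family of slacks

$$e_{i,a}=c_{i,a}(z)+\sum_{j\sim i}q_{ij}(a)(h_j-h_i)-\kappa_i(a)h_i,$$

where $c_{i,a}$ is affine, $q_{ij}(a)>0$, and $\kappa_i(a)\ge0$. It is *killed* if all $\kappa_i(a)>0$. Now $N$ counts the policies that satisfy (2.2) for some $(z,h)$. In a killed system strictness again persists under perturbation. We may therefore add states, and edges with tiny rates, without decreasing $N$.

A *region* is a nonempty set $P$ of states whose set $\partial P$ of outside neighbors has at most two elements. We use regions only in killed systems or as proper subsets of connected graphs. For a policy $v$ on $P$, the equations $e_{i,v_i}=0$, $i\in P$, then have a nonsingular M-matrix, whose inverse is positive on each component of $P$. Their solution $h^v$ is affine in $z$ and the boundary values. The equations $\min_ae_{i,a}=0$, $i\in P$, have the unique solution $\min_vh^v$.

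The *list* $\mathcal L_P(z)$ is the set of policies on $P$ that satisfy (2.2) on $P$ for some boundary values. Our plan is to show that lists are short for each fixed $z$, and then to count how many different lists occur as $z$ varies.

We use the standard arrangement bound: for $m$ affine functions on $\mathbb R^D$, the set of functions that are positive at $z$ takes at most

$$\sum_{j\le D}\binom mj\le\bigl(3(1+m/D)\bigr)^D\tag{3.1}$$

values.

**Lemma 3.1.** *Consider $r$ regions with at most $p$ states each. Suppose that, for $z$ in a set $Z$, the list of each region lies in a fixed set of at most $M$ candidates. Then the tuple of lists takes at most $\bigl(3(1+rM(pL)^4/D)\bigr)^D$ values on $Z$.*

*Proof.* After substituting $h^v$, strictness of a candidate $v$ is a set of at most $pL$ strict affine inequalities in $z$ and two boundary values. Fourier–Motzkin elimination of the latter leaves at most $(pL)^4$ strict inequalities in $z$. Apply (3.1). □

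In a killed system, regions can also be *eliminated*. Let $P_1,\dots,P_r$ be disjoint and mutually nonadjacent. Suppose that $\partial P_j\neq\emptyset$ and that each component of $P_j$ is adjacent to all of $\partial P_j$. Choose a set $\mathcal M_j$ of policies on each $P_j$. At a remaining state $i$, a *composite action* consists of an original action and a policy $v_j\in\mathcal M_j$ for every adjacent $P_j$. Its slack is obtained by substituting the vectors $h^{v_j}$. The result is a killed system on the remaining states, in which two states of the same $\partial P_j$ are adjacent.

**Lemma 3.2.** *Suppose that $u$ satisfies (2.2) at a remaining state $i$ and on the adjacent regions, and that its restrictions belong to the sets $\mathcal M_j$. Then its composite action satisfies (2.2) at $i$.*

*Proof.* Let $v\ne u|_{P_j}$. Then $h^v-h$ is the inverse M-matrix applied to a nonzero, nonnegative vector of slacks. It is nonnegative, and it is positive on a component of $P_j$, which contains a neighbor of $i$. Changing any part of the composite action therefore makes its slack positive. □

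**3.2. Paths and trees.**

**Lemma 3.3.** *In a killed system, let $P$ be a path $1,\dots,p$ whose only outside edges join its ends to states $0$ and $p+1$. Then $|\mathcal L_P(z)|\le(pL)^{O(1)}$.*

*Proof.* Put $\Delta_j=h_{j+1}-h_j$. The optimality equation at $j$ has the form

$$\Delta_j=\max_a\{r_{j,a}\Delta_{j-1}+\sigma_{j,a}h_j+b_{j,a}\},\qquad r_{j,a},\sigma_{j,a}>0,\tag{3.2}$$

and strictness means that the maximizer is unique. With $y_j=(h_{j-1},h_j)$, the map $y_j\mapsto y_{j+1}$ is a piecewise affine homeomorphism of the plane. Distinct affine forms in (3.2) agree on at most $L^2$ *tie lines* in the plane of $y_j$. We bound the number of segments in the image of such a line in the plane of $y_{p+1}$.

Let $y_i$ run affinely along a line with parameter $t$. By induction in (3.2), all $\Delta_j$ and $h_j$ with $j\ge i$ are convex in $t$. Cut the line into at most $2p+1$ intervals on which each of $h_i,\dots,h_p$ is strictly monotone or constant, and fix one interval.

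The difference $\delta$ of two distinct solutions satisfies

$$\delta_{j+1}-\delta_j=r_j(\delta_j-\delta_{j-1})+\sigma_j\delta_j$$

for some $r_j,\sigma_j>0$, and no two consecutive entries vanish. If $\delta_{j-1}\le0\le\delta_j$, all later entries are positive. The same holds with signs reversed. Hence $i,\dots,p$ consists of at most two *runs* of indices whose values move in a common direction, and at most one index whose value is constant.

Consider a run $j,\dots,j'$ on a subinterval where $y_j$ is affine in $t$. We claim that $h_{l-1}$ is a concave function of $h_l$ for $j\le l\le j'$. For $l=j$ it is affine. If the claim holds for $l<j'$, then (3.2) shows that $h_{l+1}$ is convex in $h_l$. It is also increasing in $h_l$, so the inverse function is concave. This proves the claim.

Each $y_l$ in the run therefore meets a tie line in at most two points or one segment. The run cuts the subinterval into at most $2pL^2+1$ parts, on each of which $y_{j'+1}$ is affine. The same bound holds for the constant index, since its input moves along a segment on each part already obtained. The image of the line thus has at most $(2p+1)(2pL^2+1)^3$ segments.

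The images of all tie lines are covered by $(pL)^{O(1)}$ lines. On each open cell of their arrangement, all sets of maximizers are constant. Every policy in the list is strict on an open set, and the result follows. □

**Lemma 3.4.** *Let $P$ be a region with $p$ states that is a proper subset of a tree. Then $|\mathcal L_P(z)|\le pL$ if $\kappa\equiv0$, and $|\mathcal L_P(z)|\le L^{O(\log 2p)}$ if the system is killed.*

*Proof.* The region consists of a possibly empty path between two boundary states, and of subtrees hanging from path states or boundary states.

Suppose $\kappa\equiv0$. Working inward from the leaves, the optimality equations determine all differences $h_i-h_j$ along edges of the hanging subtrees, including the attaching edges. These subtrees thus have at most one strict policy. On the path, (3.2) holds with $\sigma=0$. Every $\Delta_j$ increases with $\Delta_0$, so each state changes action at most $L-1$ times. This gives the first bound.

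Now let the system be killed. Consider a hanging subtree with $m$ states and boundary value $t$. Its optimal values are concave and strictly increasing in $t$. Let $B$ be the least number of points that cut the line into open intervals on which all sets of optimal actions are constant.

Let $x$ be the value at the root. Let $f_j(x)$ be the values at its children and $B_j$ the corresponding numbers for their subtrees, the first subtree being the largest. The equation at the root reads $t=\max_a\psi_a(x)$, where $\psi_a$ is an affine function plus a linear combination of the $f_j$. There are at most $1+\sum_{j\ge2}B_j$ intervals on which $f_2,f_3,\dots$ are affine. On each of them, $\psi_a-\psi_{a'}$ is convex or concave, and so needs at most two further cuts. Hence

$$B\le B_1+(L^2+1)\sum_{j\ge2}B_j+L^2.$$

Put $\gamma=1+\log(L^2+1)$. The sizes of the subtrees satisfy $m_j\le m/2$ for $j\ge2$, so $(L^2+1)m_j^\gamma\le m_jm^{\gamma-1}$. Induction gives $B\le L^2m^\gamma$.

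All subtrees hanging from one state therefore have a joint list of size at most $B^*=1+L^2p^\gamma$. Eliminate those attached to the path. Lemmas 3.2 and 3.3 give $|\mathcal L_P(z)|\le(B^*)^2(pLB^*)^{O(1)}$, as required. □

The next lemma is a standard tree partition, included for completeness.

**Lemma 3.5.** *Let $P$ be a set of states in a tree with $|\partial P|\le2$, and let $r\ge2$ be an integer. Then $P$ can be partitioned into at most $3r$ single states and at most $7r$ regions of size at most $|P|/r$.*

*Proof.* Root the tree. Repeatedly mark a lowest state whose subtree, within the remaining forest on $P$, has more than $|P|/r$ states, and set that subtree aside. Fewer than $r$ states are marked. Add $\partial P$ and close under lowest common ancestors. This gives a nonempty set $X$ with $|X|\le2r+1$.

Each component of $P\setminus X$ has at most $|P|/r$ states. It has at most one outside neighbor above it and one below it, and the lower determines the upper. So at most $2|X|$ neighbor sets occur. Merge components with the same neighbor set as long as two of them have size at most $|P|/(2r)$. At most $2r+2|X|\le7r$ regions remain. □

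**Proposition 3.6.** *For a system on a tree with at most $n$ states and $D\geq1$ parameters, put $s=\min\{n,D\}$. Then*

$$\log N=\begin{cases}O\bigl(s\log(2n/s)\log(nL/s)\bigr)&\text{if }\kappa\equiv0,\\ O\bigl(s\log^2(2n/s)\log L\bigr)&\text{if the system is killed.}\end{cases}$$

*Proof.* If $D\ge n$, use $N\le L^n$. Otherwise put $\nu=n/s$, and let $\Lambda\ge\nu L$ be the bound of Lemma 3.4 for regions of size at most $\nu$. Apply Lemma 3.5 to the whole tree with $r=2s$, and then recursively to each region with $r=2$. There are at most $\log\nu$ generations, each with at most $s\nu$ regions.

Partition the parameter space according to the lists, starting with the last generation. Once the lists of the children of a region are fixed, its own list lies in a fixed set of $L^6\Lambda^{14}$ candidates. By Lemma 3.1, each generation multiplies the number of classes by at most $\Lambda^{O(s)}$. Within a final class there are at most $L^{6s}\Lambda^{14s}$ strict policies. Thus $\log N=O(s\log(2\nu)\log\Lambda)$. □

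**3.3. Graphs with cut vertices.** Call a quantity *moderate* if its logarithm is at most $C\log^C(2n)\log L$, where $C$ may depend on $D$ and the class of graphs. A class is *tame* if, for every $D$, the number $N$ is moderate for killed systems on its members. A moderate bound remains moderate when $L$ is replaced by a moderate quantity, or when the bound is raised to the power $O(\log 2n)$.

Since the word block is in use, we call the maximal 2-connected subgraphs and the bridges of a graph its *lobes*.

**Proposition 3.7.** *Let $\mathcal B$ be a tame class that is closed under induced subgraphs. Then the graphs whose lobes all belong to $\mathcal B$ form a tame class.*

*Proof.* We may include all graphs with at most two vertices in $\mathcal B$. Adding bridges, we may then assume that the graph is connected.

*Chains.* First suppose that the lobes form a chain, joined consecutively at distinct cut vertices. A single lobe is covered by the hypothesis. Otherwise, remove the cut vertices from a lobe and regard their values as two more parameters. What is left has a moderate number $K$ of strict policies. Each of its components is adjacent to every removed cut vertex of that lobe. Eliminating these regions leaves a path with at most $LK^2$ actions per state. By Lemma 3.2 and Proposition 3.6, chains are tame.

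*Branches.* In general, root the tree of lobes at a state $o$. The *branch* of a lobe consists of its states and those of its descendants, except for the state $x$ from which it hangs. It is a connected region with boundary $\{x\}$. Starting at the lobe, repeatedly pass to the child lobe with the largest branch. This traces a chain. The rest of the branch consists of *side branches* hanging from that chain, each with at most half as many states. Starting at $o$, we obtain at most $1+\log n$ generations of branches.

*Lists.* Fix $z$ and a branch $P$. The policies in its list are strict on disjoint intervals of $h_x$, which orders them. All optimal values increase with $h_x$. Along this order, the policy on a side branch $P'$ therefore changes fewer than $|\mathcal L_{P'}(z)|$ times. While all side policies are fixed, eliminating them leaves a system on the chain minus $x$, with $L$ actions and one parameter. It has at most a moderate number $K_1$ of strict policies. Thus

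$$|\mathcal L_P(z)|\le K_1\Bigl(1+\sum_{P'}|\mathcal L_{P'}(z)|\Bigr).$$

Induction gives $|\mathcal L_P(z)|\le|P|K_1^{1+\log|P|}$. So all lists of branches have a common moderate bound $\Lambda$.

*Counting.* Suppose that the lists of the side branches of $P$ have been fixed, and consider those hanging from one state $y$. Their listed policies are described by at most $nL\Lambda$ strict affine inequalities in $(z,h_y)$. By (3.1), only a moderate number of combinations can be strict simultaneously. Eliminate the side branches at every $y$, using these combinations. Since chains are tame, $\mathcal L_P(z)$ lies in a fixed set of candidates of moderate size.

Apply Lemma 3.1 to each generation, from the last to the first. The parameter space splits into a moderate number of classes on which all lists are fixed. In each class, (3.1) again leaves a moderate number of combinations for the branches at $o$. There are at most $L$ actions at $o$, and the result follows. □

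## 4. Blocks with many strict policies.

**4.1. Pairs and gates.** A *pair* $(A,B)$ consists of two irreducible blocks with one exit. A *crossing* is a point $\lambda$ at which both blocks have strict policies and the graphs of $H_A$ and $H_B$ meet with different slopes. Crossings persist under small perturbations. Different crossings have different pairs of policies. Each policy is strict on an interval, so $M$ crossings force one of the blocks to have at least $(M+1)/2\ge\sqrt M$ strict policies.

The *basic pair* consists of two single states with $R$ actions each. Their affine functions are the tangents to $-\lambda^2$ at the odd and at the even integers in $[1,2R]$, respectively. It has $2R-1$ crossings.

A common affine change of the exit rates preserves the number of crossings, so we can assume $0<w<1$. Multiplying all costs by a small positive number moves all crossing points $(\lambda,H(\lambda))$ toward the origin. We call this *shrinking* the pair.

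Let $C$ be an irreducible block with one exit and $0<w<1$. A *$C$-gate from $i$ to $j$* with speed $\tau$ is a state $c$ of a larger block whose actions are the policies $u$ of $C$. It has cost $\tau\bar g(u)$, rate $\tau\bar w(u)$ to $j$, rate $\tau(1-\bar w(u))$ to $i$, and no exits. Its optimality equation is

$$h_c=h_i+H_C(h_j-h_i)-\eta/\tau.\tag{4.1}$$

A gate may have many actions. An additional timescale removes them.

**Lemma 4.1.** *A $C$-gate can be replaced by a copy of $C$, with all its states joined to $i$ and $j$, so that all strict policies remain strict and their coarse data change arbitrarily little. Transitions into the gate are redirected to the first state of the copy. Crossings persist under this replacement.*

*Proof.* Give state $l$ of the copy the cost $\tau g_l(a)$ and the rates $\tau w_l(a)$ to $j$ and $\tau(1-w_l(a))$ to $i$. Multiply the internal rates by $\tau/\theta$. Write the values in the copy as $h_c+\theta f_l$, with $f_1=0$. Its slacks, divided by $\tau$, are

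$$g_l(a)+w_l(a)(h_j-h_i)-(h_c-h_i+\eta/\tau)+\sum_{l'}q_{ll'}(a)(f_{l'}-f_l)-\theta f_l.$$

At $\theta=0$ these are the slacks of $C$ at the parameter $h_j-h_i$. For a fixed policy, the equalities are then solvable in $f$, uniquely, exactly when the gate's equality holds. By Lemma 2.2(ii), a strict action of the gate gives a strict policy of $C$. The full normalized linear system is thus nonsingular at $\theta=0$, and the assertions follow by continuity in $(\lambda,\theta)$. □

**4.2. Multiplying crossings.**

**Lemma 4.2.** *Let $(A,B)$ have $M$ crossings and $(C,C')$ have $K$ crossings. Join a state $i$ of $A$ to a state $j$ of $B$ through a $C$-gate, to which $i$ and $j$ jump at rate one. Form a second block in the same way with $C'$. If $(C,C')$ is shrunk enough and the speed is large enough, the new pair has at least $MK$ crossings.*

*If $C$ and $C'$ are single states with $t(L-1)+1$ actions, each gate can be replaced by a path of $t$ states with at most $L$ actions each.*

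*Proof.* Fix a crossing of $(A,B)$, with policies $u,v$ and affine functions $F_A,F_B$. Put $\alpha=\varphi_u(i)>0$ and $\beta=\varphi_v(j)>0$. Let $x=h_c-h_i$ and $y=h_j-h_c$. The new transitions act as an additional cost $x$ at $i$ and $-y$ at $j$. The equalities for $u$ and $v$ are therefore solvable exactly when

$$\eta=F_A(\lambda)+\alpha x=F_B(\lambda)-\beta y.\tag{4.2}$$

Since $F_A'\ne F_B'$, this determines $(\lambda,\eta)$ affinely from $(x,y)$. Both policies remain strict for $(x,y)$ near zero.

Set $1/\tau=0$ in (4.1), so that $x=H_C(x+y)$. Each crossing of $(C,C')$ gives a point $(x,y)$ that satisfies both gate equations. After shrinking, it is close enough to zero. By (4.2), it gives the same $(\lambda,\eta)$ in both new blocks. If the gate's action has slope $\omega\in(0,1)$, then $(x,y)$ moves in the direction $(\omega,1-\omega)$, and

$$\frac{d\eta}{d\lambda}=\frac{\beta(1-\omega)F_A'+\alpha\omega F_B'}{\beta(1-\omega)+\alpha\omega}.$$

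This is injective in $\omega$, so the two slopes differ. The positive denominator also shows that the equations are nonsingular for given $\lambda$. The crossing therefore persists for large finite $\tau$. The $MK$ crossings have different pairs of strict policies and hence are distinct.

For the last assertion, write the limiting gate equation as

$$y=\psi(x)=\max_a\frac{(1-w(a))x-g(a)}{w(a)}.$$

This function is convex, has positive slopes, and has at most $t(L-1)$ breakpoints. Let $\psi_1$ agree with it on its first $L$ pieces and continue affinely. Then $\psi\circ\psi_1^{-1}$ is convex, has positive slopes, and retains only the later breakpoints. By induction, $\psi$ is a composition of $t$ such functions with at most $L$ pieces each.

Realize these functions by $t$ gates in series, each running between its two neighbors, with $x$ and $y$ the first and last increments of $h$. Away from the breakpoints of $\psi$, every gate has a strict action. The preceding argument applies unchanged. □

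**Lemma 4.3.** *For every integer $r\ge0$ there is a pair of paths with $4^r$ states each, at most $L$ actions per state, and at least $2^{r^2}L^{r+1}$ crossings. Consequently, for every $m\ge1$, a pair of paths with at most $m$ states each can have $M$ crossings, where*

$$\log M=\Omega(\log(2m)\log(mL)).\tag{4.3}$$

*Proof.* Start with the basic pair with $L$ actions. Apply the second part of Lemma 4.2 a total of $r$ times, with $t=2^r$, using basic pairs for $(C,C')$ and end states for $i$ and $j$. The size obeys $n\mapsto2n+t$ and ends at $2^r(1+t)-t=4^r$. Each step multiplies the number of crossings by at least $2t(L-1)+1\ge tL$. For (4.3), take $r=\lfloor\frac12\log m\rfloor$. □

Lemma 4.2 doubles the number of states at each step. Cycles in the fast graph allow us to avoid this.

**Lemma 4.4.** *Suppose that $(A,B)$ has $M$ crossings, and let $p\ge0$. There is a block with states $a_0,b_0,\dots,a_p,b_p$ and at least $(2L-1)M^p$ strict policies, in which $a_0,b_0$ have $L$ actions and, for $j\ge1$, the states $a_j,b_j$ are gates from $b_{j-1}$ to $a_{j-1}$ for a shrunk copy of $(A,B)$.*

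*Each of these policies is strict on an open interval on which $h_{a_p}-h_{b_p}$ is affine, is nonconstant, and takes the value zero.*

*Proof.* Put $x_j=h_{a_j}-h_{b_j}$. Let $a_0,b_0$ be the basic pair, jumping to each other at rate $1/2$. Then $x_0$ is the difference of their functions $H$, which proves the case $p=0$.

Give all gates speed one. Later states do not affect the equations of earlier ones, and (4.1) gives $x_j=(H_A-H_B)(x_{j-1})$. Shrink the $j$th pair so that its crossings lie in the range of $x_{j-1}$ on every interval already constructed. Each such interval then contains $M$ intervals with the required properties and with different policies. □

## 5. The size of the coarse action space.

In this section $L\ge2$ and $1\le d\le n$. Maxima are taken over blocks with at most $n$ states, at most $L$ actions per state, and at most $d$ exits. We pass between $E$ and $N$ by Lemma 2.2.

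**Theorem 5.1.** *Over all blocks,*

$$L^{\lfloor(n+d)/2\rfloor}\le\max E\le2^{O(n)}L^{\lfloor(n+d)/2\rfloor}.$$

*For $d=1$, the lower bound holds for a block with $q_{ij}=0$ whenever $|i-j|>3$.*

*Proof.* With $h_1=0$, the inequalities $e_{i,a}\ge0$ define a polyhedron of dimension $D=n+d$ in the variables $(\lambda,\eta,h)$. Different strict policies give different faces. Intersecting with a large simplex gives a polytope with at least $N$ faces and at most $nL+D+1\le3nL$ facets. By the upper bound theorem [12], a $D$-polytope with $m$ facets has at most $2^{D+1}\binom m{\lfloor D/2\rfloor}$ nonempty faces. The upper bound follows from $\binom{3nL}{r}\le L^r(3n)^r/r!\le e^{3n}L^r$.

For the lower bound, let $p=\lfloor(n-d)/2\rfloor$ and first suppose $p\ge1$. Lemma 4.4, applied to the basic pair, gives $2p$ states and $(2L-1)^p$ strict policies, using the first exit. Add one gate with $L$ actions between the last two states, shrunk so that all its actions occur on every interval. This multiplies the count by $L$, and the block has the stated bandwidth.

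For each other exit $l$, add a state that jumps to $a_0$ at rate one and whose actions are $L$ tangents to $-\lambda_l^2$. Each contributes an independent factor $L$. We have used $2p+d\le n$ states and obtained at least $L^{p+d}$ strict policies. If $p=0$, place $d$ states of the last kind on an uncontrolled cycle. □

Call a block *reversible* if it is irreducible and satisfies detailed balance under every policy. The structure of such MDPs is described in [1].

**Theorem 5.2.** *Over reversible blocks,*

$$\log\max E=\Theta\Bigl(d\log\frac{2n}d\,\log\frac{nL}d\Bigr).$$

*Proof.* Actions at different states can be chosen independently. Detailed balance therefore implies that every edge of the fast graph has positive rates in both directions under all actions. Delete the rates outside a spanning tree. Each $\varphi_u$ still satisfies detailed balance, so $H$ is unchanged. The upper bound follows from Proposition 3.6 with $\kappa\equiv0$ and $z=(\lambda,\eta)$.

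For the lower bound, let $p=\lceil d/2\rceil$. Lemma 4.3 gives a path with at most $\lfloor n/d\rfloor$ states and $N_0$ strict policies, where $\log N_0=\Omega(\log(2n/d)\log(nL/d))$. Join $p$ copies end to end, with rate one in both directions. Copy $j$ uses exit $j$. For $j<p$, all its states also have rate one to exit $p+j$. This block is reversible and has $2p-1\le d$ exits.

Choose any strict policy in each copy, and choose $\lambda_j$ to make it strict. Use the parameters $\lambda_{p+j}$ to give all copies the same $\eta$. Add constants to their vectors $h$ so that joined states have equal values. The joining transitions then contribute nothing to (2.1). Hence all $N_0^p$ combinations are strict. □

Without detailed balance, cycles cannot be discarded. The next theorem measures their effect, and it applies to every block for some $k$.

**Theorem 5.3.** *Consider blocks whose fast graph becomes a forest when at most $k$ states are removed, and put $s=\min\{n,d+k\}$. There are absolute constants $c,C>0$ such that*

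$$c\,s\log\frac{2n}s\,\log\frac{nL}s\le\log\max E\le C\,s\log^2\frac{2n}s\,\log L.$$

*For fixed $L$, both sides have order $s\log^2(2n/s)$.*

*Proof.* If $s=n$, the upper bound follows from $E\le L^n$. Otherwise choose a nonempty set $X$ of at most $\max\{k,1\}$ states whose removal leaves a forest. Add tiny rates from all other states to a state of $X$, and tiny rates that connect the forest. This does not decrease $N$. Regard $(\lambda,\eta,h|_X)$ as the parameter. The other states form a killed system on a tree with at most $3s$ parameters. Proposition 3.6, with a factor $L^{|X|}$ for the actions on $X$, gives the upper bound.

If $d\ge s/3$, the paths of Theorem 5.2 give the lower bound. Otherwise $s\ge4$ and $k\ge2s/3$. Apply Lemma 4.4 with $p=\lfloor s/4\rfloor$ to the pair of Lemma 4.3 with $m=\lfloor n/s\rfloor$. Replace all gates by Lemma 4.1. The block has at most $2+2pm\le n$ states and at least $M^p$ strict policies. Removing $a_0$, $b_0$, and the first state of each copy in stages $1,\dots,p-1$ leaves a forest. These are $2p\le k$ states. The result follows from (4.3). □

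A graph may have many disjoint cycles and still give a small coarse model. A *ladder with $\ell$ rungs* is the $2\times\ell$ grid. We use the following theorem of Huynh, Joret, Micek, Seweryn, and Wollan [9]. For every $\ell$ there is a $p$ such that every graph without this ladder as a minor has a proper vertex coloring with $p$ colors in which each 2-connected subgraph contains some color exactly once.

**Theorem 5.4.** *For every $\ell$ and $d$ there is a $C$ such that every block whose fast graph has no ladder minor with $\ell$ rungs satisfies*

$$\log E\le C\log^C(2n)\log L.$$

*Conversely, for each fixed $t\ge1$ and $\ell=3^t-1$, such blocks can have $\log E=\Omega_t(\log^{t+1}n)$, even with $L=2$ and $d=1$.*

*Proof.* Let $\mathcal C_p$ be the class of graphs that have a coloring as above. It is closed under induced subgraphs. We show by induction that it is tame, the case $p=0$ being trivial.

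The graphs that belong to $\mathcal C_{p-1}$ after removal of at most one vertex form a tame class. Indeed, the value at that vertex is one more parameter, and its action contributes a factor $L$. This class is closed under induced subgraphs. It contains every lobe of a member of $\mathcal C_p$, because a lobe has a color that occurs once. Proposition 3.7 completes the induction.

As in the proof of Theorem 5.3, removing one state turns a block into a killed system with $d+2$ parameters. This proves the upper bound.

For the converse, fix $r\ge1$. We construct pairs with two actions per state, at most $4^r2^{(r+1)(t-1)}$ states in each block, at least $2^{r^{t+1}}$ crossings, and no ladder minor with $3^t-1$ rungs. Lemma 4.3 is the case $t=1$.

Let $(C,C')$ be the pair for $t$. Start with the basic pair and apply Lemma 4.2 with $(C,C')$ a total of $r$ times, replacing each gate by Lemma 4.1. The size bound grows by a factor of at most $2^{r+1}$, and the number of crossings is at least $(2^{r^{t+1}})^r$.

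Every lobe of the new graphs lies in a copy of $C$ or $C'$ together with two other states. A ladder minor with $3\ell+2$ rungs would lie in one lobe, since ladders are 2-connected. Removing the two states damages at most two rungs and leaves $\ell$ consecutive ones. For $\ell=3^t-1$ this is impossible, which completes the induction. Taking $r$ of order $(\log n)/t$ proves the claim. □

## 6. An example from molecular dynamics.

Particular models can need far fewer actions than the worst case. In [7, section 7.2], a catalyst $a$ multiplies all rates out of a state by $3^a$. Each block has five states with seven actions each, and 10,000 of its 16,807 coarse actions are sampled.

After division by $3^a$, the only part of (2.1) that depends on the action is $3^{-a}(g_i(a)-\eta)$. An optimal action at each state therefore minimizes $L$ affine functions of the single number $\eta$. As $\eta$ varies, it changes at most $L-1$ times. Hence $E\le n(L-1)+1$, for any number of exits. In this example, 31 coarse actions per block reproduce the coarse model exactly, and they can be found by sorting the breakpoints.

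## 7. Discussion.

We have shown how the number of necessary coarse actions depends on the fast graph and the number of exits. For fixed $L$ and $d$, it is quasi-polynomial under detailed balance and whenever a fixed ladder is excluded. It can be exponential with one exit and bandwidth three.

The counting arguments are not confined to the limit $\epsilon\to0$. For $\epsilon>0$, the discounted equations on a block form a killed system, after making the rates along edges positive. Its graph includes the slow transitions inside the block, and its parameters are the values of the outside states reachable in one jump. Propositions 3.6 and 3.7 then bound the number of strict policies independently of $\epsilon$.

The lower bounds concern exact, explicit sets of actions, and their constructions use rates of very different sizes. They do not imply that the coarse problem is hard to solve, since one value of $H$ is given by a linear program of polynomial size. Two questions remain open here. The bounds of Theorem 5.3 differ in their dependence on $L$. We also do not know whether ladders themselves, or blocks of bandwidth two, need more than quasi-polynomially many actions.
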